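\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{conclusion}[equation]{Conclusion}
\newtheorem{assertion}[equation]{Assertion}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{example}[equation]{Example}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{center}
{\Large The number of local best discrete approximations\\[3pt] by first-degree splines with free knots}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\hrulefill

\noindent\textbf{Abstract}

\smallskip\noindent
We determine how many local best approximations can occur when $\mu+2$ data are approximated in an $\ell_q$-norm, $1<q<\infty$, by first-degree splines (broken lines) with $k$ free knots, $1\le k<\mu$. Splines that agree on the data abscissae are counted once. The maximum over all abscissae and data is exactly $\binom{\mu}{k}$. We also treat least squares on equidistant abscissae, with $k$ fixed and $\mu\to\infty$. Here the worst case is still of order $\mu^k$. For a straight line plus independent, identically distributed Gaussian errors, the expected number is asymptotic to $C_k\,\mu^{k/2}(\log\mu)^{\lfloor k/2\rfloor}$ with an explicit constant $C_k$.

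\medskip\noindent
\textit{Key words}: first-degree splines, broken lines, free knots, local best approximation, position vectors, total positivity, Gaussian noise

\noindent\hrulefill

\section{Introduction}

Fitting a broken line with free knots to discrete data is a nonconvex problem, and descent methods for the knots may stop far from the optimum (Jupp \cite{jupp}). A best approximation always exists (Cromme and Kunath \cite{ck}). In the least-squares case Cromme, Kunath and Krebs \cite{ckk} compute one by inspecting all \emph{regular position vectors}. Such a vector records for each knot whether it lies on a data abscissa (data knot) or between two abscissae (interior knot), and where. The distinction between these two kinds of knots goes back to Hudson \cite{hudson}.

The position vectors are only candidates, and their number does not depend on the data values. We ask how many local best approximations a single data set can actually have. For $\mu+2$ data and $k$ knots, $1\le k<\mu$, we obtain the following answers. Splines with the same values on the abscissae are identified.
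\begin{itemize}
\item In every $\ell_q$-norm with $1<q<\infty$ there are at most $\binom{\mu}{k}$ local best approximations (Conclusion \ref{bound}). For each $\mu$ and $q$, one data set with geometrically spaced abscissae attains this bound for all $k$ at once (Theorem \ref{sharp}).
\item For least squares on equidistant abscissae and fixed $k$, the maximal number is of order $\mu^k$ (Theorem \ref{equi}). If the data are a straight line plus Gaussian white noise, the expected number is asymptotic to $C_k\,\mu^{k/2}(\log\mu)^{\lfloor k/2\rfloor}$ (Theorem \ref{gauss}). This is $\sqrt\mu$ for one knot and $\frac{\sqrt3}{2\pi^2}\,\mu\log\mu$ for two.
\end{itemize}

\textit{The upper bound rests on a separation property: a local best approximation, written with a regular position vector, is determined by its knots rounded down to data abscissae.}

If every knot is confined to one interval between neighboring abscissae and is prescribed to be convex or concave, the problem becomes convex. Arora et al.\ \cite{arora} use this for the training of ReLU networks. The enumerations in \cite{arora} and \cite{ckk} lead to about $2^k\binom{\mu}{k}$ cases for fixed $k$. Convexity alone does not allow us to compare two splines whose knots bend in different directions. We make this comparison by total positivity.

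Local minima have been studied for related problems. Swirszcz et al.\ \cite{scp} give examples for networks with one input and up to three ReLU units, and Karhadkar et al.\ \cite{kmtm} show that bad local minima are absent from most activation regions of sufficiently wide networks. The exponential lower bound of Auer et al.\ \cite{ahw} concerns a single neuron with growing input dimension. An exact count is given by Krivulin \cite{kriv} for least median of squares regression. We know of no earlier sharp bound, and of no formula for the expected number, for broken lines with free knots.

We follow the notation of \cite{ckk}. Let $a=x_0<x_1<\dots<x_{\mu+1}=b$ and $f_0,\dots,f_{\mu+1}\in\R$ be given, and put $X:=(x_0,\dots,x_{\mu+1})^t$, $F:=(f_0,\dots,f_{\mu+1})^t$. By $S^1_k[a,b]$ we denote the continuous piecewise linear functions with at most $k$ knots in $(a,b)$. Functions are applied to $X$ componentwise, and
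\[
V_k:=\{s(X)\mid s\in S^1_k[a,b]\}\subset\R^{\mu+2}.
\]

\begin{definition}\textbf{(Counting problem)}
A vector $v\in V_k$ is a \emph{local best approximation} if $\|F-v\|_q\le\|F-v'\|_q$ for all $v'\in V_k$ in a neighborhood of $v$. Determine the number $N_k$ of local best approximations.
\end{definition}

We count vectors because infinitely many splines may share the same values \cite[Examples 4.7 and 4.8]{ckk}. Local minima with respect to knots and coefficients are treated in Section \ref{sec:ex}. Unless stated otherwise, $1\le k<\mu$ and $1<q<\infty$.

\section{Position vectors and the separation theorem}

The vectors $H_{-1}:=(1,\dots,1)^t$ and $H_i:=(X-x_i)_+$, $i=0,\dots,\mu$, form a basis of $\R^{\mu+2}$. We write
\[
v=\sum_{i=-1}^{\mu}c_i(v)H_i,\qquad T(v):=\{i\in\{1,\dots,\mu\}\mid c_i(v)\neq0\}.
\]
For $i\ge1$, $c_i(v)$ is the change of slope at $x_i$ of the polygon through the points $(x_l,v_l)$. Put
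\[
L(v):=\tfrac1q\|F-v\|_q^q,\qquad \rho_l(v):=|f_l-v_l|^{q-1}\sgn(f_l-v_l),\qquad R_i(v):=\langle\rho(v),H_i\rangle ,
\]
and $H_{\mu+1}:=0$, $R_{\mu+1}:=0$. Then $R_i=-\partial L/\partial c_i$, and strict convexity gives
\begin{equation}\label{convex}
L(v')>L(v)-\sum_{i=-1}^{\mu}R_i(v)\big(c_i(v')-c_i(v)\big)\qquad\text{for }v'\ne v .
\end{equation}
For $T\subseteq\{1,\dots,\mu\}$ let $U_T$ be the span of the $H_i$ with $i\in T\cup\{-1,0\}$, and let $v^T$ be the unique best approximation to $F$ from $U_T$. It is characterized within $U_T$ by $R_i(v^T)=0$ for $i\in T\cup\{-1,0\}$.

\begin{definition}
A \emph{run} of $v$ is a maximal set $J$ of consecutive integers in $T(v)$ on which $c_i(v)$ has constant sign. We put $\kappa(v):=\sum_J\lceil |J|/2\rceil$, the sum being taken over all runs.
\end{definition}

\begin{lemma}\label{kappa}
A vector $v$ belongs to $V_k$ iff $\kappa(v)\le k$.
\end{lemma}

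\begin{proof}
As $t$ ranges over $[x_i,x_{i+1}]$, the vector $(X-t)_+$ ranges over the convex combinations of $H_i$ and $H_{i+1}$. A knot therefore contributes to at most two adjacent coefficients, with the same sign. Every index of a run needs a contribution with the sign of that run, and two runs of the same sign are not adjacent. Hence at least $\kappa(v)$ knots are needed. Conversely, split each run into adjacent pairs and at most one single index. A pair is realized by one interior knot and a single index by one data knot.
\end{proof}

\begin{lemma}\label{char}
A vector $v\in V_k$, $v\ne F$, is a local best approximation iff
\begin{itemize}
\item[(a)] $\kappa(v)=k$,
\item[(b)] $v=v^{T(v)}$, and
\item[(c)] for every run of odd length and sign $\varepsilon$, both indices $i$ adjoining the run satisfy $\varepsilon R_i(v)\le0$.
\end{itemize}
\end{lemma}

\begin{proof}
Small changes of the $c_i$ with $i\in T(v)\cup\{-1,0\}$ leave $\kappa$ unchanged, so (b) is necessary. Now give a vanishing coefficient $c_i$, $1\le i\le\mu$, the sign $\varepsilon$. This joins the adjoining runs of sign $\varepsilon$, of lengths $n,n'\ge0$, and changes $\kappa$ by
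\begin{equation}\label{merge}
\Big\lceil\frac{n+n'+1}2\Big\rceil-\Big\lceil\frac n2\Big\rceil-\Big\lceil\frac{n'}2\Big\rceil=
\begin{cases}1,& n\text{ and }n'\text{ even},\\0,&\text{otherwise}.\end{cases}
\end{equation}
Call $(i,\varepsilon)$ admissible if the new vector lies in $V_k$. A local best approximation satisfies $\varepsilon R_i(v)\le0$ for all admissible pairs. If $\kappa(v)<k$, every pair is admissible, so all $R_i(v)$ vanish and $v=F$. Thus (a) is necessary. If $\kappa(v)=k$, then $(i,\varepsilon)$ is admissible iff $i$ adjoins a run of odd length and sign $\varepsilon$. Since $R_i(v)=0$ on $T(v)\cup\{0,\mu+1\}$, we obtain (c).

Conversely, assume (a) to (c). Let $v'\in V_k\setminus\{v\}$ be so close to $v$ that the signs of the coefficients agree on $T(v)$. By \eqref{merge}, setting coefficients to zero never increases $\kappa$. Hence $(i,\sgn c_i(v'))$ is admissible for each $i\in T(v')\setminus T(v)$. No term of the sum in \eqref{convex} is then positive, and $L(v')>L(v)$.
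\end{proof}

In a position vector $p$ of \cite{ckk}, the entry $p(j)=2i-1$ means that the $j$-th knot is $x_i$, and $p(j)=2i$ means that it lies in $(x_i,x_{i+1})$. To these entries we attach the \emph{tiles}
\[
I(2i-1):=\{i\},\qquad I(2i):=\{i,i+1\}.
\]
Part (a) of the next definition restates \cite[Definition 2.6]{ckk} in these terms.

\begin{definition}
(a) A vector $p\in\{1,\dots,2\mu-1\}^k$ with $p(1)<\dots<p(k)$ is a \emph{regular position vector} if its tiles $I(p(j))$ are pairwise disjoint.

(b) It \emph{fits} $v$ if its tiles cover $T(v)$ and each of its two-element tiles lies in a run of $v$.
\end{definition}

\begin{conclusion}\label{fit}
Every $v\in V_k$ has a fitting regular position vector. If $\kappa(v)=k$, then the tiles of any such vector cover exactly $T(v)$, and each one-element tile lies in a run of odd length.
\end{conclusion}

\begin{proof}
Start with the $\kappa(v)$ tiles from the proof of Lemma \ref{kappa}. As long as there are fewer than $k$ tiles, split a pair or, if there is none, add an unused index. For the second statement, note that each run $J$ is the union of at least $\lceil|J|/2\rceil$ tiles. If $\kappa(v)=k$, equality holds for every run and no tile is left over.
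\end{proof}

A matrix is \emph{totally nonnegative} if all its minors are nonnegative. By the Cauchy--Binet formula, products of such matrices have the same property. The following fact is classical in spline theory.

\begin{lemma}\label{tn}
Let $H$ have the columns $H_{-1},\dots,H_\mu$, and let $\Omega$ be a diagonal matrix with positive diagonal. Then $H^t\Omega H$ is positive definite and totally nonnegative.
\end{lemma}

\begin{proof}
The lower triangular $n\times n$ matrix $E_n$ of ones is a product of nonnegative bidiagonal matrices, hence totally nonnegative. Summing first the changes of slope and then the increments of the polygon gives
\[
H=E_{\mu+2}\,\diag(1,x_1-x_0,\dots,x_{\mu+1}-x_\mu)\begin{pmatrix}1&0\\0&E_{\mu+1}\end{pmatrix}.
\]
So $H$ is nonsingular and totally nonnegative, and the claim follows.
\end{proof}

If a matrix $\Gamma$ has positive principal minors and $\gamma\neq0$, then $\gamma_i(\Gamma\gamma)_i>0$ for some index $i$ (Gale and Nikaido \cite{gn}). We need this inequality on a whole block of indices. List the indices with $\gamma_i\ne0$ in increasing order and cut the list at each change of sign. The parts are the \emph{blocks} of $\gamma$. Combining the columns of each block, as in the following proof, is a standard device of total positivity; see \cite{pinkus} and \cite{cho}.

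\begin{lemma}\label{block}
Let $\Gamma$ be positive definite and totally nonnegative, and let $\gamma\ne0$. Then $\gamma$ has a block $B$ such that $\gamma_i(\Gamma\gamma)_i>0$ for all $i\in B$.
\end{lemma}

\begin{proof}
Let $B_1,\dots,B_n$ be the blocks and $\sigma_1,\dots,\sigma_n$ their alternating signs. Suppose that each $B_m$ contains an index $y_m$ with $\sigma_m(\Gamma\gamma)_{y_m}\le0$. Define
\[
A_{ml}:=\sum_{i\in B_l}\Gamma_{y_m,i}\,|\gamma_i|,\qquad\text{so that}\quad (A\sigma)_m=(\Gamma\gamma)_{y_m}.
\]
By multilinearity, every minor of $A$ is a nonnegative combination of minors of $\Gamma$. In $\det A$ the principal minor of $\Gamma$ on $y_1,\dots,y_n$ occurs with a positive coefficient, so $\det A>0$. Let $D_m\ge0$ be the minor of $A$ without row $m$ and column $1$, with $D_1:=1$ if $n=1$. Cramer's rule for $\sigma_1$ yields
\[
\det A=\sum_{m=1}^n\sigma_m(A\sigma)_m\,D_m\le0,
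\]
a contradiction.
\end{proof}

\begin{theorem}[Separation theorem]\label{sep}
Let $v\ne v'$ be local best approximations from $V_k$ to the same data, with fitting regular position vectors $p$ and $p'$. Then $|p(j)-p'(j)|\ge2$ for at least one $j$.
\end{theorem}

\begin{proof}
Put $\gamma:=c(v)-c(v')\neq0$ and $W:=R(v')-R(v)$, with indices $-1,\dots,\mu$. Each $\rho_l$ is a strictly decreasing function of $v_l$. Hence $\rho(v')-\rho(v)=\Omega(v-v')$ for a positive diagonal matrix $\Omega$, and $W=H^t\Omega H\gamma$. By Lemmas \ref{tn} and \ref{block}, $\gamma$ has a block $B$ on which $\gamma_iW_i>0$. Let $\varepsilon$ be its sign and choose $i\in B$.

The vector $R(v)$ vanishes at $-1$, at $0$ and on all tiles of $p$. This is trivial for $v=F$, and otherwise follows from Lemma \ref{char} and Conclusion \ref{fit}. The same holds for $v'$ and $p'$. Since $W_i\ne0$ and $\gamma_i\ne0$, we have $i\ge1$, and $i$ is covered by the tiles of exactly one of $p$ and $p'$. By symmetry let $i\in I(p(j))$.

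Suppose $|p(j)-p'(j)|\le1$. Then one of the two $j$-th tiles contains the other, so
\[
I(p(j))=\{i,i^*\},\qquad I(p'(j))=\{i^*\},\qquad |i-i^*|=1 .
\]
From $c_i(v')=0$ we see that $c_i(v)=\gamma_i$ has sign $\varepsilon$. Because $p$ fits $v$, the coefficient $c_{i^*}(v)$ has sign $\varepsilon$ too.

From $R_i(v)=0$ we get $\varepsilon R_i(v')=\varepsilon W_i>0$. In particular $v'\ne F$, so $\kappa(v')=k$. By Conclusion \ref{fit}, $i^*$ lies in a run of $v'$ of odd length, and $i$ adjoins this run. By Lemma \ref{char}(c) the sign of the run must be $-\varepsilon$.

Thus $\gamma_{i^*}=c_{i^*}(v)-c_{i^*}(v')$ has sign $\varepsilon$, which means $i^*\in B$. But $i^*$ is covered by tiles of both $p$ and $p'$, so $W_{i^*}=0$. This contradicts the choice of $B$.
\end{proof}

\begin{conclusion}\label{bound}
For $1<q<\infty$ and arbitrary abscissae and data, $N_k\le\binom{\mu}{k}$.
\end{conclusion}

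\begin{proof}
Choose a fitting $p$ for each local best approximation. The left ends $\lceil p(j)/2\rceil$ of its tiles form a $k$-element subset of $\{1,\dots,\mu\}$. By Theorem \ref{sep}, different local best approximations give different subsets.
\end{proof}

For $q=1$ and $q=\infty$, local best approximations need not be isolated. The bound persists in the following form.

\begin{conclusion}
For $1\le q\le\infty$ and $e\ge0$, the set $K_q(e):=\{v\in V_k\mid\|F-v\|_q\le e\}$ has at most $\binom\mu k$ connected components.
\end{conclusion}

\begin{proof}
By Lemma \ref{kappa} and \eqref{merge}, $V_k$ is a finite union of closed convex cones. So $K_q(e)$ has finitely many components, all compact, with mutual distances greater than some $3\delta>0$. For $1<q<\infty$, a point of smallest error in a component is a local best approximation, and Conclusion \ref{bound} applies.

Let $q\in\{1,\infty\}$. By compactness there is $e'>e$ such that $K_q(e')$ lies in the $\delta$-neighborhood of $K_q(e)$. For $\tilde q\in(1,\infty)$ close enough to $q$ there is $\tilde e$ with $K_q(e)\subseteq K_{\tilde q}(\tilde e)\subseteq K_q(e')$. Different components of $K_q(e)$ then lie in different components of $K_{\tilde q}(\tilde e)$.
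\end{proof}

\section{Sharpness of the bound}

We now construct data for which every choice of $k$ data knots gives a local best approximation.

\begin{theorem}\label{sharp}
Let $1<q<\infty$, $\mu\ge2$, and
\[
x_0:=0,\quad x_l:=x_{l-1}+\lambda^{l-1},\qquad f_0:=0,\quad f_l:=(-1)^l\big((\mu+2)^2-l^2\big)\qquad(1\le l\le\mu+1).
\]
If $\lambda>0$ is sufficiently small, depending on $\mu$ and $q$, then $N_k=\binom\mu k$ for all $k=1,\dots,\mu-1$.
\end{theorem}

The proof is based on the following assertion.

\begin{assertion}\label{signs}
For small $\lambda$ we have $\sgn c_i(v^T)=(-1)^{i+1}$ for all $T\subseteq\{1,\dots,\mu\}$ and $i\in T$.
\end{assertion}

\begin{proof}
As $\lambda\to0$, the vector $\lambda^{-i}H_i$, $i\ge0$, tends to the step vector with entries $0$ for $l\le i$ and $1$ for $l>i$. These limits and $H_{-1}$ are linearly independent. The coefficients of $v^T$ in the rescaled basis therefore stay bounded. Each of their cluster points solves the limit problem, whose solution is unique. So $\lambda^ic_i(v^T)$ tends to the jump after index $i$ of the best step function with jumps after $0$ and after the elements of $T$.

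On each of its steps $J$, this function equals the minimizer $\bar f(J)$ of $y\mapsto\sum_{l\in J}|f_l-y|^q$. If $J$ is divided into parts, then by convexity $\bar f(J)$ lies between the smallest and the largest value of $\bar f$ on the parts. Moreover
\[
\bar f(\{l\})=f_l,\qquad \bar f(\{l-1,l\})=\tfrac12(f_{l-1}+f_l)=(-1)^l\big(\tfrac12-l\big)\quad(l\ge2).
\]
Let $J^-$ be the step ending at $i\in T$ and $J^+$ the step beginning at $i+1$. Neither contains $0$. Divide both into adjacent pairs, working outwards from the jump. All pairs $\{l-1,l\}$ then have $l\equiv i\pmod 2$, with $l\le i$ in $J^-$ and $l\ge i+2$ in $J^+$. An index $l$ left over in $J^-$ has $(-1)^if_l>0$, and one left over in $J^+$ has $(-1)^if_l\le-(2\mu+3)$. Hence
\[
(-1)^i\bar f(J^-)\ge\tfrac12-i,\qquad(-1)^i\bar f(J^+)\le-\tfrac32-i .
\]
The jump thus has sign $(-1)^{i+1}$. As there are only finitely many $T$ and $i$, the assertion follows.
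\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Let $|T|=k$ and $i\in\{1,\dots,\mu\}\setminus T$. By Assertion \ref{signs}, $v':=v^{T\cup\{i\}}$ differs from $v^T$, and \eqref{convex} gives
\[
L(v^T)\ge L(v')>L(v^T)-R_i(v^T)\,c_i(v').
\]
Hence $\sgn R_i(v^T)=(-1)^{i+1}$. All runs of $v^T$ have length one, so $\kappa(v^T)=k$. At the indices adjoining a run, $R_i(v^T)$ vanishes or has the opposite sign. By Lemma \ref{char}, $v^T$ is a local best approximation. These $\binom\mu k$ vectors are distinct because $T(v^T)=T$, and by Conclusion \ref{bound} there are no others.
\end{proof}

For the rest of this section and in Section \ref{sec:gauss}, let $q=2$ and $x_i=i$. For a sequence $\psi$ supported in $\{1,\dots,\mu\}$ put $(\Delta^2\psi)_l:=\psi_{l-1}-2\psi_l+\psi_{l+1}$, $l=0,\dots,\mu+1$. Summation by parts gives
\begin{equation}\label{parts}
\langle\Delta^2\psi,H_i\rangle=\psi_i,\qquad i=-1,\dots,\mu .
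\end{equation}
So $\Delta^2$ maps the sequences supported in $\{1,\dots,\mu\}\setminus T$ bijectively onto $U_T^\perp$, and $F-v^T=\Delta^2R(v^T)$. We fix a smooth function $\varphi$ that vanishes outside $(-1,1)$ and equals $1$ on $[-\frac12,\frac12]$.

\begin{theorem}\label{equi}
Let $q=2$, $x_i=i$ and $F:=\Delta^2\chi$, where $\chi_i:=(-1)^i$ for $1\le i\le\mu$ and $\chi_i:=0$ otherwise. For fixed $k$ and $\mu\to\infty$,
\[
N_k\ge\big(2^{1-k}-o(1)\big)\binom\mu k .
\]
\end{theorem}

\begin{proof}
Put $D:=\mu^{2/3}$. Consider the sets $T=\{t_1<\dots<t_k\}$ for which all $t_{j+1}-t_j$ are odd and the points $0,t_1,\dots,t_k,\mu+1$ are at least $2D$ apart. Their number is $(2^{1-k}+o(1))\binom\mu k$.

By \eqref{parts}, the normal equations for $v^T$ have the right-hand side $(0,0,\chi_{t_1},\dots,\chi_{t_k})^t$, whose last $k$ entries alternate in sign. Their matrix is a principal submatrix of $H^tH$. By Lemma \ref{tn} and Cramer's rule, its inverse has a positive diagonal and weakly alternating (checkerboard) signs. Hence $\sgn c_{t_j}(v^T)=\chi_{t_j}$.

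Let $\psi_i:=\sum_j\chi_{t_j}\varphi((i-t_j)/D)$. By \eqref{parts}, $v^T$ is also the projection of $\Delta^2\psi$ onto $U_T$, so
\[
\|v^T\|_2\le\|\Delta^2\psi\|_2=O(D^{-3/2})=O(1/\mu).
\]
Since $\langle v^T,H_{t_j}\rangle=\chi_{t_j}$ and $\|H_{t_j\pm1}-H_{t_j}\|_2\le\sqrt{\mu+2}$, we get
\[
R_{t_j\pm1}(v^T)=\chi_{t_j\pm1}-\langle v^T,H_{t_j\pm1}\rangle=-2\chi_{t_j}+O(\mu^{-1/2})
\]
uniformly in $T$. For large $\mu$, Lemma \ref{char} shows that all these $v^T$ are local best approximations.
\end{proof}

\section{The expected number for Gaussian data}\label{sec:gauss}

The data of the preceding section oscillate in a very regular way. For noise, the number of local best approximations is on average about the square root of the worst case.

\begin{theorem}\label{gauss}
Let $q=2$, $x_i=i$ and $f_i=\ell(i)+\xi_i$, where $\ell$ is a straight line and the $\xi_i$ are independent centered normal variables with the same positive variance. Fix $k\ge1$ and put $\nu:=\lfloor k/2\rfloor$. Then, as $\mu\to\infty$,
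\[
\E N_k=(C_k+o(1))\,\mu^{k/2}(\log\mu)^\nu,
\]
where
\[
C_{2\nu}=\Big(\frac{\sqrt3}{2\pi^2}\Big)^{\nu}\frac1{\nu!},\qquad
C_{2\nu+1}=\Big(\frac{\sqrt3}{2\pi^2}\Big)^{\nu}\frac{2^\nu(\nu+1)}{1\cdot3\cdots(2\nu+1)} .
\]
\end{theorem}

We prepare the proof by three assertions. The letter $C$ and the constants in $O$-terms depend only on $k$.

Adding a straight line to the data or scaling them does not change $N_k$, so let $F$ be standard normal. Then $v^T$ and $F-v^T=\Delta^2R(v^T)$ are independent standard normal vectors in $U_T$ and $U_T^\perp$. Almost surely $T(v^T)=T$ for all $T$, and $F\notin V_k$ once $\mu>2k$. By Lemma \ref{char},
\[
\E N_k=\sum_{|T|\le2k}P(T),\qquad P(T):=\Pr(v^T\text{ is a local best approximation from }V_k).
\]

Split $T$ into \emph{clusters}, that is, maximal sets of consecutive integers, numbered $1,\dots,n$ from the left. The \emph{gaps} $g_0,\dots,g_n$ are the distances between successive members of the list consisting of $0$, the clusters and $\mu+1$. Put $d_j:=\min(g_{j-1},g_j)$. In a local best approximation every cluster is of one of three types.
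\begin{itemize}
\item Type 1: a single index $t$, with $R_{t-1}R_{t+1}\ge0$ (by Lemma \ref{char}(c)).
\item Type 2: two indices $t,t+1$, with $c_tc_{t+1}>0$.
\item Type 3: a cluster that contributes at least $2$ to $\kappa$.
\end{itemize}
The numbers $n_1,n_2,n_3$ of clusters of these types satisfy $n_1+n_2+2n_3\le k$.

For a single index $t$ forming cluster $j$ we put
\begin{equation}\label{mr}
m_j:=\tfrac12(R_{t+1}-R_{t-1}),\qquad r_j:=R_{t+1}+R_{t-1}=(F-v^T)_t .
\end{equation}
The condition of type 1 then reads $|m_j|\le|r_j|/2$.

\begin{assertion}\label{upper}
Fix $T$ with $|T|\le 2k$ and prescribe a type for each cluster. The probability that the clusters of $v^T$ have these types is at most
\[
C\prod_{j\text{ of type }1}d_j^{-1/2}\prod_{j\text{ of type }2}d_j^{-3/4}.
\]
\end{assertion}

\begin{proof}
We ignore the clusters of type 3 and, at the cost of a constant, those with $d_j<4$. The conditions of type 1 concern $F-v^T$ and those of type 2 concern $v^T$, so the two groups are independent.

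We use the following observation. Let $Y$ be standard normal in a subspace $U$, and let $z\in U$. If a linear functional takes the value $\pm1$ at $z$ and some others vanish at $z$, then the conditional variance of the first at $Y$, given the others, is at least $\|z\|_2^{-2}$. Indeed, the others depend only on the component of $Y$ orthogonal to $z$.

\emph{Type 1.} Let $\{t\}$ be cluster $j$. Put $\psi_{t+i}:=i\,\varphi(2i/d_j)$ and $z:=\Delta^2\psi\in U_T^\perp$. Then $\|z\|_2^2\le C/d_j$. At $z$ we have $m_j=1$, while all the other variables \eqref{mr} vanish. Given these other variables, $m_j$ thus has variance at least $d_j/C$. By successive conditioning, the joint density of the $m_j$, given the $r_j$, is at most $C\prod d_j^{-1/2}$. The probability that $|m_j|\le|r_j|/2$ for all $j$ is therefore at most $C\prod d_j^{-1/2}\cdot\E\prod|r_j|$. The last expectation is bounded, because each $r_j$ is centered normal with variance at most $1$.

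\emph{Type 2.} Let $\{t,t+1\}$ be cluster $j$. Put $y_j:=v^T_{t+1}-v^T_t$, and let $\sigma_j$ be the sum of the absolute slopes of $v^T$ on the two adjoining gaps. If $c_tc_{t+1}>0$, then $y_j$ lies between these two slopes, so $|y_j|\le\sigma_j$.

The regression slope on $g+1$ consecutive integers is a functional of squared norm $12/(g(g+1)(g+2))$. Hence each fixed moment of $d_j^{3/2}\sigma_j$ is bounded. Let $z\in U_T$ be the hat function with value $1$ at the end of the cluster facing the shorter gap and value $0$ at all other points of $T\cup\{0,\mu+1\}$. It has $\|z\|_2^2\le d_j$. So $y_j$, given the other $y_i$, has variance at least $1/d_j$. Successive conditioning gives $\E\prod|y_j|^{-7/8}\le C\prod d_j^{7/16}$. By H\"older's inequality, the probability that $|y_j|\le\sigma_j$ for all $j$ is at most
\[
\E\prod\Big(\frac{\sigma_j}{|y_j|}\Big)^{3/4}\le\Big(\E\prod\sigma_j^{21/4}\Big)^{1/7}\Big(\E\prod|y_j|^{-7/8}\Big)^{6/7}\le C\prod d_j^{-9/8+3/8}.\qedhere
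\]
\end{proof}

Call $T$ \emph{typical} if it consists of $k$ single indices and the following holds. There are $\nu$ disjoint pairs of neighboring clusters whose gaps lie in $[\log\mu,\ \mu/(\log\mu)^2]$ (\emph{short} gaps), and all other gaps are at least $\mu/\log\mu$ (\emph{long} gaps).

\begin{assertion}\label{typical}
The sum of $P(T)$ over all sets $T$ that are not typical is $o\big(\mu^{k/2}(\log\mu)^\nu\big)$.
\end{assertion}

\begin{proof}
Fix the sizes and types of the clusters and the index of a largest gap. The number of such choices is bounded. In Assertion \ref{upper} use $d_j^{-e}\le g_{j-1}^{-e}+g_j^{-e}$ and multiply out. In each resulting term, every cluster of type 1 or 2 is assigned to one adjoining gap. The term equals $\prod_i g_i^{-e_i}$, where $e_i$ is the sum of the exponents $\frac12$ or $\frac34$ of the $a_i\in\{0,1,2\}$ clusters assigned to gap $i$. We have
\[
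\sum_{g=1}^{\mu}g^{-e_i}\le C\mu^{1-a_i/2}\Lambda_i,\qquad
\Lambda_i:=\begin{cases}\log\mu&\text{if two clusters of type 1 are assigned},\\ \mu^{-1/4}&\text{if just one cluster, of type 2, is assigned},\\1&\text{otherwise}.\end{cases}
\]
The largest gap is determined by the others and is at least $\mu/C$. It contributes a factor of at most $C\mu^{-a_i/2}\min(1,\Lambda_i)$, and for this gap we replace $\Lambda_i$ by $\min(1,\Lambda_i)$. Summing independently over the other $n=n_1+n_2+n_3$ gaps gives the bound
\[
C\mu^{(n_1+n_2)/2+n_3}\prod_i\Lambda_i .
\]
This is negligible unless $n_1+n_2+2n_3=k$, exactly $\nu$ of the $\Lambda_i$ equal $\log\mu$, and none equals $\mu^{-1/4}$. In that case $n_1\ge2\nu$, so $n_3=0$ and $n_2\le1$. A cluster of type 2 would be alone in its gap, which is excluded. Hence $n_1=k$.

In the remaining terms, $\nu$ gaps other than the largest have $e_i=1$ and join disjoint pairs of clusters. All other gaps have $e_i\le\frac12$. If $T$ is not typical, then a gap of the first kind is not short or a gap of the second kind is not long. The first restriction replaces a factor $\log\mu$ by $O(\log\log\mu)$. The second cannot concern the largest gap, and it gains a factor $O((\log\mu)^{-1/2})$.
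\end{proof}

\begin{assertion}\label{local}
Let $T$ consist of $k$ single indices, with smallest gap $g$. Define the symmetric tridiagonal $k\times k$ matrix $M$ by
\[
m^tMm=\sum_{j=0}^k\frac4{g_j}\big(m_j^2+m_jm_{j+1}+m_{j+1}^2\big),\qquad m_0:=m_{k+1}:=0 .
\]
Then $P(T)=\big(1+O(g^{-1/2})\big)(2\pi)^{-k}\sqrt{\det M}$ as $g\to\infty$, uniformly in $T$ and $\mu$.
\end{assertion}

\begin{proof}
Write $T=\{t_1<\dots<t_k\}$, $t_0:=0$, $t_{k+1}:=\mu+1$ and $z:=F-v^T=\Delta^2R$. Since $R$ vanishes at all $t_j$, we have for $j=0,\dots,k$
\[
\alpha_j:=R_{t_j+1}=-\sum_{i=1}^{g_j-1}\Big(1-\frac i{g_j}\Big)z_{t_j+i},\qquad
\beta_j:=R_{t_{j+1}-1}=-\sum_{i=1}^{g_j-1}\frac i{g_j}\,z_{t_j+i}.
\]
The Gram matrix $\Sigma_j$ of these two coefficient vectors has the eigenvectors $(1,1)^t$ and $(1,-1)^t$, with eigenvalues $(g_j-1)/2$ and $(g_j-1)(g_j-2)/(6g_j)$. In the sense of quadratic forms, therefore,
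\begin{equation}\label{sigma}
\Sigma_j^{-1}=\frac{1+O(1/g)}{g_j}\begin{pmatrix}4&-2\\-2&4\end{pmatrix}.
\end{equation}
Extend \eqref{mr} by $r_0:=z_0=\alpha_0$ and $r_{k+1}:=z_{\mu+1}=\beta_k$. For $1\le j\le k$ we have $\alpha_j=r_j/2+m_j$ and $\beta_{j-1}=r_j/2-m_j$. Thus $(\alpha,\beta)$ and $(m,r)\in\R^k\times\R^{k+2}$ are related by a linear bijection.

The entries $z_l$ with $l\notin\{t_0,\dots,t_{k+1}\}$ are free coordinates on $U_T^\perp$. Their density is proportional to the standard normal density times $e^{-|r|^2/2}$, and $r$ depends only on $(\alpha,\beta)$. Hence $(m,r)$ has a density proportional to $e^{-(Q+|r|^2)/2}$, where
\[
Q(m,r):=\sum_{j=0}^k(\alpha_j,\beta_j)\,\Sigma_j^{-1}(\alpha_j,\beta_j)^t .
\]
By \eqref{sigma}, $Q(m,0)=(1+O(1/g))\,m^tMm$ and $Q(0,r)\le C|r|^2/g$. Applying the Cauchy--Schwarz inequality to the mixed term gives
\[
Q(m,r)+|r|^2=\big(1+O(g^{-1/2})\big)\big(m^tMm+|r|^2\big).
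\]
The normalizing factor of the density is thus $(1+O(g^{-1/2}))(2\pi)^{-k-1}\sqrt{\det M}$.

Condition on the signs $\varepsilon_j$ of the $c_{t_j}(v^T)$, which are independent of $z$. By Lemma \ref{char}, $v^T$ is a local best approximation iff $\varepsilon_jr_j\le-2|m_j|$ for $j=1,\dots,k$. On this region $Q\le C|r|^2/g$. Integrating first over $m$, we find that the integral of $e^{-(Q+|r|^2)/2}$ over the region is
\[
\big(1+O(1/g)\big)\Big(\int_{-\infty}^\infty e^{-u^2/2}du\Big)^2\Big(\int_0^\infty ue^{-u^2/2}du\Big)^k=\big(1+O(1/g)\big)\,2\pi
\]
for every choice of signs. The assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gauss}]
By Assertions \ref{typical} and \ref{local}, it remains to sum $(2\pi)^{-k}\sqrt{\det M}$ over the typical sets. We have $M_{jj}=4/g_{j-1}+4/g_j$ and $M_{j,j+1}=2/g_j$. Scale $M$ symmetrically to unit diagonal. The off-diagonal entry belonging to a short gap tends to $\frac12$. The entry belonging to a long gap is $O((\log\mu)^{-1/2})$, because at least one of its two knots also adjoins a short gap. Uniformly over the typical sets, therefore,
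\[
\sqrt{\det M}=(1+o(1))\;\omega\prod_{g_j\text{ short}}\frac{\sqrt{12}}{g_j}.
\]
Here $\omega:=1$ for even $k$. For odd $k$, $\omega:=2\sqrt{1/g'+1/g''}$, where $g'$ and $g''$ are the gaps adjoining the unpaired knot.

Summation over the short gaps gives the factor $(1+o(1))(\sqrt{12}\log\mu)^\nu$. For any values of the short gaps, the long gaps add up to $(1+o(1))\mu$. If $k=2\nu$, there are $\nu+1$ long gaps, and they can be chosen in $(1+o(1))\mu^\nu/\nu!$ ways. Since $\sqrt{12}/(2\pi)^2=\sqrt3/(2\pi^2)$, this gives $C_{2\nu}$.

If $k=2\nu+1$, the unpaired knot has $\nu+1$ possible places among the pairs, and there are $\nu+2$ long gaps. For each place, the sum of $\omega$ over the long gaps is a Riemann sum with integrable singularities of the type $u^{-1/2}$. Because $\int_0^w\sqrt{1/u+1/(w-u)}\,du=\pi\sqrt w$, this sum is asymptotic to
\[
2\pi\,\mu^{\nu+1/2}\int_{\substack{u_i\ge0\\u_1+\dots+u_\nu\le1}}\sqrt{1-u_1-\dots-u_\nu}\;du=\frac{2\pi\,2^\nu}{1\cdot3\cdots(2\nu+1)}\,\mu^{\nu+1/2},
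\]
where the integral is read as $1$ for $\nu=0$. Multiplying by $(\nu+1)(2\pi)^{-k}(\sqrt{12}\log\mu)^\nu$ gives $C_{2\nu+1}$.
\end{proof}

The proof also shows what the local best approximations to such data look like. Apart from a vanishing share of the expected number, they have only data knots, and these are grouped into $\nu$ close pairs and at most one single knot.

\section{Examples and applications}\label{sec:ex}

\begin{example}
Let $q=2$, $x_i=i$, $\mu=3$ and $F=(-1,3,-4,3,-1)^t$. The normal equations give the following values.
\[
\begin{array}{c|c|c|c}
T&(c_1,c_2,c_3)&(R_1,R_2,R_3)&\|F-v^T\|_2^2\\ \hline
\{1\}&(-5/2,\,0,\,0)&(0,\,2,\,-1/2)&67/2\\
\{2\}&(0,\,10/7,\,0)&(-11/7,\,0,\,-11/7)&242/7\\
\{1,2\}&(-55/6,\,20/3,\,0)&(0,\,0,\,-11/6)&121/6\\
\{1,3\}&(-5/3,\,0,\,-5/3)&(0,\,7/3,\,0)&98/3
\end{array}
\]
The sets $\{3\}$ and $\{2,3\}$ follow by symmetry. By Lemma \ref{char} all six vectors are local best approximations, so $N_1=N_2=3$ and the bound is attained.
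\end{example}

\begin{example}
Counting tilings by their number $r$ of pairs shows that there are $\sum_r\binom kr\binom{\mu-r}k$ regular position vectors, a Delannoy number. For $20$ data points, the values in \cite[Table 1]{ckk} compare with the maximum of $N_k$ over all abscissae and data as follows.
\[
\begin{array}{l|rrrrrrr}
k&1&2&3&4&5&6&7\\ \hline
\text{regular position vectors}&35&545&4991&29961&124515&369305&795455\\
\text{maximum of }N_k&18&153&816&3060&8568&18564&31824
\end{array}
\]
\end{example}

Descent methods usually work with parameters instead of values. Let $N_k'$ be the number of distinct vectors $s(X)$ that arise from local minima of $\|F-s(X)\|_q$ as a function of the real parameters in
\[
s(x)=u_0+u_1x+\sum_{j=1}^kw_j(x-t_j)_+ .
\]
This is a network with one input, $k$ ReLU units and a linear term. Such local minima can be more numerous, for instance because two knots between the same abscissae produce a plateau. For fixed $k$ the leading terms are not affected.

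\begin{conclusion}
Let $k$ be fixed and $1<q<\infty$. Uniformly in the abscissae and data,
\[
N_k\le N_k'\le N_k+O(\mu^{k-1}).
\]
In particular, the maximum of $N_k'$ is $\mu^k/k!+O(\mu^{k-1})$. Under the assumptions of Theorem \ref{gauss}, its formula also holds for $\E N_k'$.
\end{conclusion}

\begin{proof}
The parametrization is continuous and has image $V_k$, so $N_k\le N'_k$.

Let $v=s(X)$ come from a local minimum in the parameters. Then $R_{-1}=R_0=0$. On $[a,b]$, the function $R(t):=\langle\rho(v),(X-t)_+\rangle$ is the polygon through the points $(x_i,R_i)$. Varying $w_j$ and $t_j$ gives $R(t_j)=0$ and $w_jR(t)\le0$ near $t_j$. If $w_j\ne0$ and $x_i<t_j<x_{i+1}$, this forces $R_i=R_{i+1}=0$. Hence $v=v^{T(v)}$.

A cluster $\{i\}$ of sign $\varepsilon$ receives a contribution from a knot $t_j\in(x_{i-1},x_{i+1})$ with $\sgn w_j=\varepsilon$. Either $t_j=x_i$, and then $\varepsilon R_{i\pm1}\le0$, or one of $R_{i\pm1}$ vanishes. In both cases the cluster is of type 1.

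Suppose $T(v)$ has $k$ clusters and all gaps, measured in indices, are at least $3$. Then each cluster receives contributions from exactly one knot, and no two knots contribute to the same coefficient. So $\kappa(v)=k$, and single indices belong to data knots. By Lemma \ref{char}, $v$ is a local best approximation. The remaining sets with at most $2k$ elements and at most $k$ clusters number $O(\mu^{k-1})$. This proves the inequality. The statement on the maximum follows from Conclusion \ref{bound} and Theorem \ref{sharp}.

In the Gaussian case, the proof of Assertion \ref{typical} used only the three types, $|T|\le2k$ and $n_1+n_2+2n_3\le k$. It therefore applies to the vectors counted by $N_k'$. For typical $T$ and $i\in T$, the numbers $R_{i\pm1}(v^T)$ are almost surely nonzero. If $v^T$ is counted by $N'_k$, it thus satisfies Lemma \ref{char}(c) and is also counted by $N_k$.
\end{proof}

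For equidistant abscissae, $q=2$ and fixed $k$, Conclusion \ref{bound} and Theorem \ref{equi} determine the maximum of $N_k$ only up to a factor $2^{k-1}+o(1)$. Its exact value for these abscissae remains open.

\end{document}
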